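# Tensor Factorization with Total Variation but without Tikhonov Regularization: The Completed Image Can Fail to Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Ng and Zhao proved that proximal alternating minimization (PAM) converges, with finite length, for a tensor completion model whose two factors carry both total variation and Tikhonov regularization. We show that the Tikhonov term cannot be removed, even if one asks only for convergence of the completed image, which is always bounded, and only for almost all inputs. For every positive total variation weight and proximal parameter, we construct an open set of color images and initial guesses on which PAM, with factor width two, exactly solved subproblems and no Tikhonov term, makes the color of a missing pixel rotate forever. After $k$ iterations it has made on the order of $\log k$ turns. The same happens for variable Tikhonov weights $\mu_k\le\gamma/(k+1)$ with a small constant $\gamma>0$. For a fixed small weight $\mu>0$, the same inputs give a lower bound of order $\log(1/\mu)$ on the length of the sequence of images.

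**Keywords** Tensor factorization · Total variation · Tikhonov regularization · Proximal alternating minimization · Nonconvergence

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05 · 65F22

## 1 Introduction

Factorization methods complete a partially observed tensor $\mathcal X$ by fitting it with a product of smaller factors. Zhou et al. [14] used the $t$-product $\mathcal B*\mathcal C$ of Kilmer and Martin [10] for this purpose. Lin, Ng and Zhao [11] added total variation (TV) and Tikhonov penalties on both factors, together with the constraint $0\le\mathcal X\le1$. They proved that proximal alternating minimization (PAM) converges to a critical point of this model along a path of finite length.

Their proof uses the Kurdyka–Łojasiewicz theory [2,3], which applies to bounded sequences. The Tikhonov term is needed only to bound the factors. Since TV vanishes on constants, one expects that the factors can become unbounded without it. By itself this would do little harm, because the output is $\mathcal X$, which stays in a box. The relevant question is whether this output still converges.

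The known examples of nonconvergence do not answer this question. Powell's cycling example [12] has no proximal term. The smooth examples in [1,4] use specially constructed objectives and bounded iterates, whereas bounded PAM sequences converge for the present model. In the ill-posed completion problems of Tanner, Thompson and Vary [13], the recovered matrix itself is unbounded.

The closest work concerns gradient trajectories that go to infinity. For semi-algebraic potentials their directions converge [7]; see [5] for definable potentials. Grandjean [8] obtained spiraling at infinity by choosing a suitable Riemannian metric. A logarithmically winding trajectory for an analytic perturbation of a Euclidean gradient field appears in [15, Sect. 9.3]. In those examples the dynamics are designed to rotate. Here the model and the algorithm are given, and we may choose only their inputs.

We show that the completed image need not converge. For arbitrary positive TV weight and proximal parameter, and factor width two, we construct color images with five missing entries on which one pixel keeps circling a fixed color. The behavior persists under all small perturbations of the data and of the initial guess. It also persists for Tikhonov weights bounded by a small multiple of $1/(k+1)$. Consequently, the finite length in [11] is not uniform in the Tikhonov weight, even for the image alone. To our knowledge, this is the first example in which PAM for a factorization model produces a bounded, nonconvergent completion.

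The mechanism is as follows. One row of $\mathcal C$ is spatially constant and grows like $k^{1/3}$, because this lowers the TV of the matching column of $\mathcal B$. Its relative growth per iteration is of order $1/k$, which is not summable. Observed pixels undo the effect of this growth, but a missing pixel retains part of it. The retained part is a circular convolution of the pixel's own color, and so has a rotational component.

Section 2 recalls the model and the algorithm. The data are constructed in Sect. 3. In Sect. 4, we analyze the iteration and prove the main results, Theorem 6 and Corollary 7. Section 5 discusses their scope.

## 2 The Model and the PAM Algorithm

We work with color images, so tubes belong to $\mathbb A=\mathbb R^3$. The entries of a tube $y$ are $y[0],y[1],y[2]$. We write circular convolution as multiplication. Then $\mathbb A$ is a commutative algebra, and the $t$-product is the matrix product over $\mathbb A$. Put

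$$e=(1,0,0),\qquad g=(1,1,1),\qquad y^T=(y[0],y[2],y[1]),$$
$$\sigma(y)=\sum_l y[l],\qquad \hat y=\sum_l y[l]\omega^l,\qquad \omega=\exp(2\pi\mathrm i/3).$$

The tube $e$ is the unit, $gy=\sigma(y)g$, and $\langle xy,z\rangle=\langle y,x^Tz\rangle$. The map $y\mapsto\hat y$ is multiplicative and vanishes exactly on gray colors. On $g^\perp$ it is a similarity onto $\mathbb C$, with inverse $y[l]=\frac23\operatorname{Re}(\hat y\omega^{-l})$. Unmarked norms are Euclidean.

### 2.1 The Tensor Completion Model

For $y\in\mathbb A^m$, let $(Dy)_i=y_{i+1}-y_i$ and $\mathrm{TV}(y)=\sum_{i<m}\|(Dy)_i\|_1$. For color images, the objective of [11] is

$$
\begin{aligned}
F_\mu(\mathcal X,\mathcal B,\mathcal C)={}&\tfrac12\|\mathcal X-\mathcal B*\mathcal C\|^2+\delta_S(\mathcal X)+\tfrac\mu2\left(\|\mathcal B\|^2+\|\mathcal C\|^2\right)\\
&+\alpha\sum_{j=1}^r\big[\mathrm{TV}(\mathcal B(:,j,:))+\mathrm{TV}(\mathcal C(j,:,:))\big].
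\end{aligned}\tag{2.1}
$$

Here $\mathcal B\in\mathbb R^{n_1\times r\times3}$ and $\mathcal C\in\mathbb R^{r\times n_2\times3}$. The set $S$ consists of the tensors with entries in $[0,1]$ that agree with the data $\mathcal M$ on the observed set $\Omega$, and $\delta_S$ is its indicator function.

### 2.2 The PAM Algorithm

Let $\rho>0$. Allowing the Tikhonov weight to depend on $k$, the iteration is

$$\mathcal X^{k+1}=\arg\min_{\mathcal X}F_{\mu_k}(\mathcal X,\mathcal B^k,\mathcal C^k)+\tfrac\rho2\|\mathcal X-\mathcal X^k\|^2,\tag{2.2}$$
$$\mathcal B^{k+1}=\arg\min_{\mathcal B}F_{\mu_k}(\mathcal X^{k+1},\mathcal B,\mathcal C^k)+\tfrac\rho2\|\mathcal B-\mathcal B^k\|^2,\tag{2.3}$$
$$\mathcal C^{k+1}=\arg\min_{\mathcal C}F_{\mu_k}(\mathcal X^{k+1},\mathcal B^{k+1},\mathcal C)+\tfrac\rho2\|\mathcal C-\mathcal C^k\|^2.\tag{2.4}$$

Each subproblem is strongly convex, also when $\mu_k=0$. If $\mu_k\equiv\mu>0$ and $\mathcal X^0\in S$, the iterates have finite length and converge to a critical point of $F_\mu$ [11, Theorem 4].

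We shall solve (2.3) and (2.4) by prescribing the zero jumps and checking multipliers. This is the usual active-set identification argument; see, e.g., [9]. Given a reference sequence $\bar y\in\mathbb A^m$, call a position $(i,l)$ *flat* if $(D\bar y)_i[l]=0$. Define

$$V(\bar y)=\{y:Dy\text{ vanishes at all flat positions}\},\qquad \ell(y)=\sum_{i<m}\langle\operatorname{sign}(D\bar y)_i,(Dy)_i\rangle,$$

with $\operatorname{sign}0=0$. The reference sequence in $\ell$ will be clear from its argument.

**Lemma 1** *Let $H$ be differentiable on $\mathbb A^m$, let $\alpha'>0$ and $y\in V(\bar y)$, and define the multipliers $\xi_i=\frac1{\alpha'}\sum_{j\le i}\nabla_{y_j}H(y)$.*

(i) *The point $y$ is critical for $H+\alpha'\ell$ on $V(\bar y)$ if and only if $\xi_m=0$ and $\xi=\operatorname{sign}D\bar y$ at all positions that are not flat.*

(ii) *If, in addition, $H$ is convex, $\operatorname{sign}Dy=\operatorname{sign}D\bar y$, and $|\xi_i[l]|\le1$ at all flat positions, then $y$ minimizes $H+\alpha'\mathrm{TV}$ on $\mathbb A^m$.*

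**Proof** Summation by parts gives

$$\langle\nabla H(y),y'\rangle=\alpha'\langle\xi_m,y'_m\rangle-\alpha'\sum_{i<m}\langle\xi_i,(Dy')_i\rangle.$$

The tube $y'_m$ and the non-flat entries of $Dy'$ are free coordinates on $V(\bar y)$, which proves (i). In (ii), the last sum is at most $\mathrm{TV}(y')$, with equality at $y'=y$. Hence $-\nabla H(y)\in\alpha'\partial\mathrm{TV}(y)$. $\square$

The same proof applies to several sequences, each with its own weight. We call the multipliers *strict* if $|\xi_i[l]|<1$ at every flat position.

## 3 Construction of the Data

Fix $\alpha,\rho>0$ and $r=2$. The image has size $(3N+1)\times3\times3$, where $N\ge3$ will be large. It has $3N$ fully observed rows, labeled $1,\dots,3N$. One incomplete row, labeled $\circ$, is inserted between rows $2N$ and $2N+1$.

### 3.1 The Fully Observed Rows

Divide $\{1,\dots,3N\}$ into consecutive blocks $I_1,I_2,I_3$ of length $N$. Choose numbers $\tau_1\ge\dots\ge\tau_{3N}$, with $\tau_i=\tau_{i+1}$ exactly for $i\in\{1,N\}$, such that

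$$\tau_1=0.04,\qquad \tau_{2N}=0.02,\qquad \tau_{2N+1}=-0.004,\qquad \tau_{3N}=-0.005.$$

Define

$$
\begin{gathered}
\bar p_1=\tau_1g+\tfrac12e,\qquad \bar p_i=\tau_ig\quad(i>1),\\
\bar c_2=\tfrac14(1,0,3),\qquad \bar c_1=\bar c_2+\tfrac14e,\qquad \bar c_3=\bar c_2+\tfrac1{50}g,\\
\bar q_i=Q_J:=\bar c_J-\bar c_2-\tfrac1{100}g\quad(i\in I_J).
\end{gathered}
$$

Thus $Q_1=\frac14e-\frac1{100}g$, $Q_2=-\frac1{100}g$ and $Q_3=\frac1{100}g$. Since $1\le\sigma(\bar c_j)\le1.25$, every entry of $\bar p_i+\bar q_i\bar c_j$ lies in $[0.005,0.75]$.

Next, put $\varphi=(e,-e-g,g)$ and $\psi=(4e,-4e,0)$. Both sequences sum to zero, so

$$\sum_j\bar c_j^T\psi_j=\sum_jQ_j^T\psi_j=e,\qquad \chi:=\sum_j\bar c_j^T\varphi_j=\sum_jQ_j^T\varphi_j.$$

Hence the tubes $\Lambda_{Jj}=\varphi_J\psi_j+\psi_J\varphi_j-\chi\psi_J\psi_j$ satisfy

$$\sum_j\Lambda_{Jj}=0,\qquad \sum_j\bar c_j^T\Lambda_{Jj}=\varphi_J,\qquad \sum_JQ_J^T\Lambda_{Jj}=\varphi_j.\tag{3.1}$$

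The reference image is

$$\bar{\mathcal M}_{ij}=\bar p_i+\bar q_i\bar c_j+\frac\alpha N\Lambda_{Jj}\quad(i\in I_J),\qquad \bar{\mathcal M}_{\circ j}=\eta g,\qquad \eta=\frac1{4000}.\tag{3.2}$$

For large $N$, all its entries lie in $(0,1)$.

For data $\mathcal M$ and $w=(p,q,a,c)\in\mathbb A^{3N}\times\mathbb A^{3N}\times\mathbb A\times\mathbb A^3$, let

$$H(w)=\tfrac12\sum_{i=1}^{3N}\sum_{j=1}^3\|\mathcal M_{ij}-p_ia-q_ic_j\|^2,\qquad \Phi_\varepsilon(w)=H(w)+\varepsilon\alpha\ell(p)+\alpha\ell(q)+\alpha\ell(c).$$

Write $\bar w=(\bar p,\bar q,e,\bar c)$. The function $\Phi_\varepsilon$ describes factors in which $\mathcal B$ has columns $\varepsilon p$ and $q$, and $\mathcal C$ has rows $(a,a,a)/\varepsilon$ and $c$.

**Lemma 2** *Let $N$ be sufficiently large in terms of $\alpha$. For $\mathcal M$ near $\bar{\mathcal M}$ and small $\varepsilon\ge0$, there are points $w(\varepsilon)=(p(\varepsilon),q(\varepsilon),a(\varepsilon),c(\varepsilon))$, smooth in $(\mathcal M,\varepsilon)$ and equal to $\bar w$ at $(\bar{\mathcal M},0)$, with the following properties.*

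(i) *The tube $a_\infty:=a(0)$ has norm one. The point $w(\varepsilon)$ is critical for $\Phi_\varepsilon$, with positive definite Hessian, on*
$$W=V(\bar p)\times V(\bar q)\times\{a:\langle a,a_\infty\rangle=1\}\times V(\bar c).$$

(ii) $\nabla_aH(w(\varepsilon))=-\varepsilon\alpha\ell(p(\varepsilon))\,a_\infty$.

(iii) *For $\varepsilon>0$, the multipliers at $w(\varepsilon)$ of $p$ (with weight $\varepsilon\alpha$) and of $q,c$ (with weight $\alpha$) are strict, with a margin independent of $\varepsilon$ and $\mathcal M$.*

**Proof** First take $\mathcal M=\bar{\mathcal M}$, $\varepsilon=0$ and $a_\infty=e$. By (3.1), $\nabla_pH(\bar w)=0$ and $\nabla_aH(\bar w)=0$. The multipliers of $c$ are $-e,g,0$. Those of $q$ interpolate linearly between the values $0,-e,g,0$ at $i=0,N,2N,3N$. Both families are strict, and $\bar w$ is critical by Lemma 1.

Let $(p',q',a',c')$ be a direction of $W$, with $q'=Q'_J$ on $I_J$. For $c\in\mathbb A^3$, denote its mean by $c^{\rm m}$ and put $c_j^\perp=c_j-c^{\rm m}$. Since the rows of $\Lambda$ sum to zero, the second derivative of $\Phi_0$ in this direction is

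$$
\begin{aligned}
&3\sum_i\|p'_i+\bar p_ia'+q'_i\bar c^{\rm m}+\bar q_ic'^{\rm m}\|^2\\
&\quad+N\sum_{J,j}\|Q'_J\bar c_j^\perp+Q_Jc_j'^\perp\|^2-2\alpha\sum_{J,j}\langle\Lambda_{Jj},Q'_Jc_j'^\perp\rangle.
\end{aligned}\tag{3.3}
$$

The last two sums are quadratic forms in $(Q',c'^\perp)$ that do not depend on $N$.

Suppose that the second sum vanishes. As $c'\in V(\bar c)$, we have $c'_1-c'_2=-se/4$ for some real $s$. Subtracting the equations for $j=1,2$ gives $Q'=sQ$. Subtracting those for $J=1,2$ then gives $c'^\perp=-s\bar c^\perp$. On this line, the last term of (3.3), including its sign, equals

$$2\alpha s^2\sum_J\langle\varphi_J,Q_J\rangle=2\alpha s^2\,\mathrm{TV}(\bar q),$$

which is positive for $s\neq0$. By compactness of the unit sphere, the second line of (3.3) is therefore positive definite in $(Q',c'^\perp)$ for large $N$.

It follows that (3.3) is nonnegative, and vanishes only if $Q'=0$, $c'^\perp=0$ and $p'_i+\bar p_ia'+\bar q_ic'^{\rm m}=0$ for all $i$. Comparing $i=N$ with $i=N+1$ gives $c'^{\rm m}=0$. Comparing $i=1$ with $i=2$ gives $a'\in\mathbb Re$. Since $a'\perp e$, we get $a'=0$, and then $p'=0$. Thus the Hessian is positive definite.

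The implicit function theorem continues this critical point to nearby $\mathcal M$, with the normalization $\langle a,e\rangle=1$. Since $H$ is invariant under $(p,a)\mapsto(sp,a/s)$,

$$\langle\nabla_aH,a\rangle=\langle\nabla_pH,p\rangle.\tag{3.4}$$

Hence the point remains critical when $a$ ranges over all of $\mathbb A$. Rescale it so that $\|a\|=1$, and call the result $w(0)$. The Hessian on the corresponding space $W$ is positive definite by continuity. A second use of the implicit function theorem gives $w(\varepsilon)$ and proves (i).

At $w(\varepsilon)$, the gradient $\nabla_aH$ is a multiple of $a_\infty$, and $\langle\nabla_pH,p\rangle=-\varepsilon\alpha\ell(p)$. So (3.4) gives (ii).

The multipliers of $q$ and $c$ remain strict by continuity. Let $\xi_i$ be those of $p$. By Lemma 1, $\xi_{3N}=0$ and $\xi_i=-g$ for $i\notin\{1,N,3N\}$. Direct differentiation gives

$$\sum_iq_i^T\nabla_{p_i}H=a^T\sum_j\nabla_{c_j}H,\qquad \sum_ip_i^T\nabla_{p_i}H=a^T\nabla_aH.$$

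At $w(\varepsilon)$ we have $\sum_j\nabla_{c_j}H=0$. Using (ii), summing by parts and dividing by $\varepsilon\alpha$, we obtain

$$\sum_i(Dq)_i^T\xi_i=0,\qquad \sum_i(Dp)_i^T\xi_i=\ell(p)\,a^Ta_\infty.\tag{3.5}$$

Here $(Dq)_1=(Dp)_N=0$, while $(Dq)_N$ and $(Dp)_1$ are close to $-e/4$ and $-e/2$. Thus (3.5) determines $\xi_N$ and $\xi_1$ as functions of $(\mathcal M,\varepsilon)$ that extend continuously to $\varepsilon=0$. At $(\bar{\mathcal M},0)$ the equations read

$$-\tfrac14\xi_N-0.06g=0,\qquad -\tfrac12\xi_1+0.135g=0.635e.$$

Hence $\xi_N=-0.24g$ and $\xi_1=(-1,0.27,0.27)$. The position $(1,0)$ is not flat, so (iii) follows. $\square$

### 3.2 The Incomplete Row

In row $\circ$, we observe the second pixel and entry $0$ of the third pixel. The other five entries are missing. Let $S_\circ\subset\mathbb A^3$ be the set of rows with entries in $[0,1]$ that match these four observations.

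Define $\Gamma=\Gamma(a,c):\mathbb A^2\to\mathbb A^3$ by $(\Gamma z)_j=z_1a+z_2c_j$, and put $\Gamma_\infty=\Gamma(a(0),c(0))$. This map is injective for $\mathcal M$ near $\bar{\mathcal M}$, since $a$ and $c_1-c_2$ are invertible.

Let $\Pi$ be the affine space of all $z$ for which $\Gamma_\infty z$ matches the four observations. Let $L$ be its direction space, and let $P=\{z:\Gamma_\infty z\in S_\circ\}$. We use the inner product

$$G(h,h')=(1+\rho)\langle\Gamma_\infty h,\Gamma_\infty h'\rangle+\rho\langle h_2,h'_2\rangle.$$

Define an affine map $f:\Pi\to L$ and vectors $h^{(0)},h^{(1)},h^{(2)}\in L$ by

$$G(f(z),h)=\langle\Gamma_\infty(z_1,0),\Gamma_\infty h\rangle,\qquad G(h^{(l)},h)=(\Gamma_\infty h)_1[l]\qquad(h\in L).\tag{3.6}$$

Finally, for $u,h\in\mathbb C$ with $u\ne0$, put

$$\Theta_u(h)=\operatorname{Im}(h/u)-3\operatorname{Re}(h/u).$$

This is the differential at $u$ of $\arg u-3\log|u|$.

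**Lemma 3** *For $\mathcal M$ near $\bar{\mathcal M}$, the following hold.*

(i) *The four observation functionals are independent. The set $P$ is a nondegenerate triangle in the plane $\Pi$, whose side $l$ is given by $(\Gamma_\infty z)_1[l]=0$. No other bound of $S_\circ$ is attained on $P$. All entries of all $z\in P$ have modulus less than $0.003$.*

(ii) *The map $h\mapsto\widehat{(\Gamma_\infty h)_1}$ identifies $L$ with $\mathbb C$. The map $f$ has a unique zero $z^*$, and the disc $|u|\le\eta$ lies in the interior of $P-z^*$.*

(iii) *Put $Au=f(z^*+u)$. For some $\kappa>0$ independent of $\mathcal M$,*
$$\operatorname{Re}(Au/u)\ge\kappa,\qquad \Theta_u(Au)\ge\kappa\qquad(u\ne0),$$
*and $\Theta_u(h^{(l)})\ge\kappa$ whenever $z^*+u$ lies on side $l$.*

**Proof** All the assertions persist under small perturbations, by continuity, homogeneity and compactness. It therefore suffices to take $\mathcal M=\bar{\mathcal M}$. Then

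$$(\Gamma_\infty z)_1=(\Gamma_\infty z)_2+\tfrac14z_2,\qquad (\Gamma_\infty z)_3=(\Gamma_\infty z)_2+\tfrac1{50}\sigma(z_2)g.$$

So the observation functionals are independent, and $\Pi$ is parametrized by

$$z=(\eta g-4y\bar c_2,\ 4y),\qquad \Gamma_\infty z=(\eta g+y,\ \eta g,\ \eta g),\qquad y\in g^\perp.$$

The set $P$ is given by $y[l]\ge-\eta$. On it, $|y[l]|\le2\eta$, so the entries of $z$ are bounded by $9\eta<0.003$. In the coordinate $u=\hat y$, the set $P$ is the equilateral triangle with vertices $3\eta\omega^l$ and inradius $3\eta/2$.

On $L$, the form $G$ equals $(1+17\rho)\langle y,y'\rangle$, and the first right-hand side in (3.6) equals $-4\langle y\bar c_2,y'\rangle$. Hence $z^*$ corresponds to $y=0$, and

$$Au=-\frac{1+3\omega^2}{1+17\rho}\,u=\frac{1+3\sqrt3\,\mathrm i}{2(1+17\rho)}\,u.$$

This gives the first two inequalities in (iii).

The vector $h^{(l)}$ is a positive multiple of $\omega^l$. Side $l$ consists of the points $u=-\frac32\eta\,\omega^l(1+\mathrm is)$ with $|s|\le\sqrt3$. At these points,

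$$\Theta_u(\omega^l)=\frac{2(3+s)}{3\eta(1+s^2)}>0.\qquad\square$$

## 4 Nonconvergence Analysis of PAM Iteration

In this section we show that the fully observed rows follow $w(\varepsilon)$ as $\varepsilon\to0$. Meanwhile the incomplete row follows the field $f$ reflected at the sides of $P$, as in a projected dynamical system [6].

Fix $N$ and a compact neighborhood of $\bar{\mathcal M}$ on which Lemmas 2 and 3 hold. Shrink it so that the jumps of $w(0)$ have the same signs as those of $\bar w$, so that $\ell(p(0))>0.6$, and so that

$$\text{all entries of }\ p_{2N}(0),\ -p_{2N+1}(0),\ -q_{2N}(0),\ q_{2N+1}(0)\ \text{ exceed }0.003.\tag{4.1}$$

Below, $\kappa$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, are uniform over this neighborhood.

Choose a ball $U\subset W$ of fixed radius about $w(0)$ on which $\Phi_\varepsilon$ is uniformly strongly convex. Put $m(\varepsilon)=\Phi_\varepsilon(w(\varepsilon))$. Then $m'(\varepsilon)=\alpha\ell(p(\varepsilon))$, and for small $\varepsilon$,

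$$\kappa\|w-w(\varepsilon)\|^2\le\Phi_\varepsilon(w)-m(\varepsilon)\le C\|\nabla_W\Phi_\varepsilon(w)\|^2\qquad(w\in U).\tag{4.2}$$

**Definition 1** A *state* is a tuple $(\varepsilon,w,z,x)\in(0,\infty)\times W\times\mathbb A^2\times S_\circ$. It represents the following triple:

- $\mathcal X\in S$ has row $\circ$ equal to $x$;
- $\mathcal B$ has rows $(\varepsilon p_i,q_i)$ for $1\le i\le 3N$, and row $\circ$ equal to $(\varepsilon z_1,z_2)$;
- $\mathcal C$ has rows $(a,a,a)/\varepsilon$ and $c$.

With $b=(p,q,z)$, put

$$\Psi_\varepsilon(x,b,a,c)=\Phi_\varepsilon(w)+\tfrac12\|x-\Gamma(a,c)z\|^2,\qquad E=\Psi_\varepsilon(x,b,a,c)-m(\varepsilon).$$

The state is *admissible* if $w\in U$ and $E\le\varepsilon^3$.

For an admissible state with small $\varepsilon$, we have $E\ge0$ and

$$\|w-w(\varepsilon)\|+\|x-\Gamma z\|=O(\varepsilon^{3/2}),\qquad \Gamma=\Gamma_\infty+O(\varepsilon),\qquad \operatorname{dist}(z,P)=O(\varepsilon).\tag{4.3}$$

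The first two estimates follow from (4.2) and the smoothness of $w(\cdot)$. They imply that $z$ is bounded, and that it satisfies the equations and inequalities defining $P$ up to $O(\varepsilon)$. Lemma 3(i) then gives the third.

**Lemma 4** *Apply one PAM iteration, with weight $0\le\mu\le\alpha\varepsilon^3/10$, to an admissible state with sufficiently small $\varepsilon$. The result is an admissible state $(\varepsilon^+,w^+,z^+,x^+)$ with $E^+<(\varepsilon^+)^3$. Moreover, there are numbers $t$ and $d$ such that*

$$\varepsilon^+=\frac{\varepsilon}{1+t},\qquad \kappa\varepsilon^3\le t\le C\varepsilon^3,\qquad \varepsilon^3\le d\le C\varepsilon^{3/2},\tag{4.4}$$
$$\|x^+-x\|+\|z^+-z\|\le Cd,\qquad E^+\le E-\kappa d^2+C\varepsilon^6.\tag{4.5}$$

**Proof** *Step 1: restricted subproblems.* Let $x^+$ be given by (2.2). In (2.3), restrict $b$ to $V(\bar p)\times V(\bar q)\times\mathbb A^2$ and replace the TV terms by $\varepsilon\alpha\ell(p)+\alpha\ell(q)$. Call the minimizer $\tilde b=(\tilde p,\tilde q,\tilde z)$. In (2.4), restrict the first row to be constant and the second to lie in $V(\bar c)$, and replace the TV terms by $\alpha\ell(c)$. Write the minimizer as $(\tilde a,\tilde a,\tilde a)/\varepsilon$ and $c^+$, with $\tilde a\in\mathbb A$.

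Let $J$ multiply the components $p,z_1$ by $\varepsilon^2$ and leave $q,z_2$ unchanged. With $\nabla_b$ and $\nabla_c$ taken within the restricting subspaces, the optimality conditions are

$$\nu:=\Gamma z-x^+-\rho(x^+-x)\in\partial\delta_{S_\circ}(x^+),\tag{4.6}$$
$$\nabla_b\Psi_\varepsilon(x^+,\tilde b,a,c)+\rho J(\tilde b-b)+\mu J\tilde b=0,\tag{4.7}$$
$$\nabla_c\Psi_\varepsilon(x^+,\tilde b,\tilde a,c^+)+\rho(c^+-c)+\mu c^+=0,\tag{4.8}$$
$$\nabla_a\Psi_\varepsilon(x^+,\tilde b,\tilde a,c^+)+3\varepsilon^{-2}\big(\rho(\tilde a-a)+\mu\tilde a\big)=0.\tag{4.9}$$

By (4.3) and Lemma 2, at every point within $O(\varepsilon^{3/2})$ of $(x,b,a,c)$ we have

$$\nabla_b\Psi_\varepsilon,\ \nabla_c\Psi_\varepsilon=O(\varepsilon^{3/2}),\qquad \nabla_a\Psi_\varepsilon=-\varepsilon\alpha\ell(p(0))a_\infty+O(\varepsilon^{3/2}).\tag{4.10}$$

The row $x^+$ is the projection of $x+(\Gamma z-x)/(1+\rho)$ onto $S_\circ$, so $x^+-x=O(\varepsilon^{3/2})$. Since $\Gamma$ is uniformly injective, $\Psi_\varepsilon$ is uniformly strongly convex in $b$. Hence $\tilde b-b=O(\varepsilon^{3/2})$. Convexity in $(a,c)$ and (4.10) give

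$$\varepsilon^{-2}\|\tilde a-a\|^2+\|c^+-c\|^2\le C\big(\varepsilon\|\tilde a-a\|+\varepsilon^{3/2}\|c^+-c\|\big).$$

Thus $\tilde a-a=O(\varepsilon^{5/2})$ and $c^+-c=O(\varepsilon^{3/2})$.

Put $t=\langle\tilde a-a,a_\infty\rangle$. Pairing (4.9) with $a_\infty$ yields

$$\rho t=\tfrac13\alpha\ell(p(0))\varepsilon^3-\mu+O(\varepsilon^{7/2}),$$

so $\kappa\varepsilon^3\le t\le C\varepsilon^3$. The new triple is represented by the state with

$$\varepsilon^+=\frac\varepsilon{1+t},\quad a^+=\frac{\tilde a}{1+t},\quad p^+=(1+t)\tilde p,\quad q^+=\tilde q,\quad z^+=\tilde z+t(\tilde z_1,0).\tag{4.11}$$

Define $d>0$ by

$$d^2=\varepsilon^6+\|x^+-x\|^2+\|\tilde b-b\|^2+\|c^+-c\|^2+\varepsilon^{-2}\|a^+-a\|^2.$$

Then (4.4) and the first estimate in (4.5) hold, and $w^+\in U$.

*Step 2: the restricted minimizers are the PAM iterates.* Omitting row $\circ$ from the TV terms of (2.3) gives a lower bound for its objective. In this lower bound, $z$ is a free variable. At $\tilde b$, the jumps have the reference signs. The multipliers of $q$ differ from those at $w(\varepsilon)$ by $O(\varepsilon^{3/2})$. The multipliers of $p$, whose weight is $\varepsilon\alpha$, differ by $O(\varepsilon^{1/2})$. All of them are strict by Lemma 2(iii), so $\tilde b$ minimizes the lower bound by Lemma 1.

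By (4.1), (4.3) and Lemma 3(i), every entry in row $\circ$ of the new $\mathcal B$ lies strictly between its two vertical neighbors. Reinserting this row therefore leaves TV unchanged. Hence $\tilde b$ solves (2.3).

In (2.4), the multipliers of the second row are strict for the same reason. Those of the first row are $O(\varepsilon)$, because the residuals are bounded, the first column of $\mathcal B$ is $O(\varepsilon)$, and $(\rho(\tilde a-a)+\mu\tilde a)/\varepsilon=O(\varepsilon)$. By Lemma 1, $(\tilde a,c^+)$ solves (2.4).

*Step 3: an error bound.* By (4.6), the $z$-component of (4.7) reads

$$\Gamma^T\big[\nu+\rho(x^+-x)+\Gamma(\tilde z-z)\big]+\rho J(\tilde z-z)+\mu J\tilde z=0.\tag{4.12}$$

Thus $\Gamma^T\nu=O(d)$. The row $x^+$ is within $O(\varepsilon)$ of $\Gamma_\infty P$. So $\nu$ is supported on the four observed entries and at most two entries of the first pixel. By Lemma 3(i), the corresponding functionals of $z$ are uniformly independent. It follows that

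$$\nu=O(d),\qquad x-\Gamma z=O(d).\tag{4.13}$$

All points in (4.7)–(4.9) are within $O(d)$ of $(x,b,a,c)$. By (4.7), (4.8) and (4.13), the $p$-, $q$- and $c$-components of $\nabla_W\Phi_\varepsilon(w)$ are therefore $O(d)$.

The projection of $\tilde a-a$ onto $a_\infty^\perp$ is

$$t(a-a_\infty)+(1+t)(a^+-a)=O(\varepsilon d).$$

The projection of $\mu\tilde a$ is $O(\varepsilon^4)$, which is also $O(\varepsilon d)$. So (4.9) shows that the $a$-component is $O(d/\varepsilon)$. Now (4.2) and (4.13) give

$$E\le Cd^2/\varepsilon^2,\qquad \|w^+-w(\varepsilon)\|\le Cd/\varepsilon.\tag{4.14}$$

*Step 4: descent.* We pass from the old state to the new one in five moves.

First, replacing $x$ by $x^+$ lowers $\Psi_\varepsilon$ by at least $\frac\rho2\|x^+-x\|^2$.

Second, by strong convexity and (4.7), replacing $b$ by $\tilde b$ lowers it by at least $\kappa\|\tilde b-b\|^2-C\varepsilon^3d$.

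Third, replacing $\tilde b$ by $b^+=(p^+,q^+,z^+)$ changes it by $O(\varepsilon^3d)$. Indeed, $b^+-\tilde b=O(\varepsilon^3)$, and the gradient in (4.7) is $O(d)$.

Fourth, we replace $(a,c)$ by $(a^+,c^+)$. The difference

$$\Psi_\varepsilon(x^+,\tilde b,(1+t)a',c')-\Psi_\varepsilon(x^+,b^+,a',c')$$

does not depend on $(a',c')$. Comparing the minimizer $((1+t)a^+,c^+)$ with the competitor $((1+t)a,c)$, we see that this move lowers $\Psi_\varepsilon$ by at least

$$
\begin{aligned}
&\frac{3\rho}{2\varepsilon^2}\big(\|(1+t)a^+-a\|^2-t^2\|a\|^2\big)+\frac{3\mu(1+t)^2}{2\varepsilon^2}\big(\|a^+\|^2-\|a\|^2\big)\\
&\qquad+\frac\rho2\|c^+-c\|^2+\frac\mu2\big(\|c^+\|^2-\|c\|^2\big).
\end{aligned}
$$

We have $\langle a,a^+-a\rangle=\langle a-a_\infty,a^+-a\rangle=O(\varepsilon^2d)$. Expanding the squares, the displayed quantity is thus at least

$$\kappa\big(\varepsilon^{-2}\|a^+-a\|^2+\|c^+-c\|^2\big)-C\varepsilon^3d.$$

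Fifth, we replace $\varepsilon$ by $\varepsilon^+=\varepsilon-O(\varepsilon^4)$. For $s\in[\varepsilon^+,\varepsilon]$, the derivative of $\Psi_s-m(s)$ in $s$ is $\alpha\ell(p^+-p(s))$. This is $O(d/\varepsilon)$ by (4.14), so the change is $O(\varepsilon^3d)$.

Adding the five estimates and using Young's inequality proves (4.5). Together with (4.14), it gives

$$E^+\le(1-\kappa\varepsilon^2)E+C\varepsilon^6\le\varepsilon^3-\kappa\varepsilon^5+C\varepsilon^6.$$

Since $(\varepsilon^+)^3\ge\varepsilon^3-C\varepsilon^6$, we conclude that $E^+<(\varepsilon^+)^3$ for small $\varepsilon$. $\square$

We next reduce the motion of the incomplete row to the plane. For an admissible state, define $u\in L\cong\mathbb C$ by

$$G(u,h)=\rho\langle x-\Gamma_\infty z^*,\Gamma_\infty h\rangle+\langle\Gamma_\infty(z-z^*),\Gamma_\infty h\rangle+\rho\langle z_2-z_2^*,h_2\rangle\qquad(h\in L).$$

By (4.3), the right-hand side is $G(z-z^*,h)+O(\varepsilon\|h\|)$, and $z-z^*$ is within $O(\varepsilon)$ of $L$. Hence

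$$z=z^*+u+O(\varepsilon),\qquad x=\Gamma_\infty(z^*+u)+O(\varepsilon).\tag{4.15}$$

**Lemma 5** *In the setting of Lemma 4, $u^+-u=O(d)$ and*

$$u^+-u=tAu+\sum_{l=0}^2s_lh^{(l)}+O(\varepsilon d+\mu),\tag{4.16}$$

*where $s_l\ge0$, and $s_l=0$ unless $z^*+u$ is within $O(\varepsilon)$ of side $l$ of $P$.*

**Proof** The first assertion follows from (4.5). Pair (4.12) with a unit vector $h\in L$. By (4.13), replacing $\Gamma$ by $\Gamma_\infty$ and dropping the first component of $J(\tilde z-z)$ causes an error $O(\varepsilon d)$. Substituting $\tilde z=z^+-t(\tilde z_1,0)$, we obtain

$$G(u^+-u,h)=t\langle\Gamma_\infty(\tilde z_1,0),\Gamma_\infty h\rangle-\langle\nu,\Gamma_\infty h\rangle+O(\varepsilon d+\mu).$$

By (3.6) and (4.15), the first term on the right is $tG(Au,h)+O(\varepsilon d)$.

The observed entries of $\Gamma_\infty h$ vanish. So the second term equals $\sum_ls_lG(h^{(l)},h)$ with $s_l=-\nu_1[l]$. By (4.6), $s_l\ge0$, and $s_l>0$ requires $x_1^+[l]=0$. In that case (4.3) and (4.15) place $z^*+u$ within $O(\varepsilon)$ of side $l$. $\square$

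**Theorem 6** *Let $\alpha,\rho>0$ and $r=2$. There exist*

- *an integer $N$ and a set $\Omega$ omitting five entries of a $(3N+1)\times3\times3$ tensor,*
- *a nonempty open set $\mathfrak M$ of such tensors, with entries in $(0,1)$,*
- *an open set $\mathfrak V$ of initial triples, which for each $\mathcal M\in\mathfrak M$ contains triples with $\mathcal X^0\in S$,*
- *constants $\gamma,\kappa,C>0$,*

*with the following property. Run (2.2)–(2.4) with $\mathcal M\in\mathfrak M$ from a triple in $\mathfrak V$. Suppose that $0\le\mu_k\le\gamma/(k+1)$ for $0\le k<K$, where $1\le K\le\infty$. Then, for some $\zeta\in\mathbb C$ depending only on $\mathcal M$ and for all integers $1\le k\le K$, the missing pixel $x_1^k=\mathcal X^k(2N+1,1,:)$ satisfies*

$$\widehat{x_1^k}=\zeta+R_k\exp(\mathrm i\vartheta_k),\qquad R_k\ge\kappa,$$

*where $|\vartheta_k-\vartheta_{k-1}|\le\min\{1,Ck^{-1/2}\}$ for $k\ge2$, and*

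(i) $\kappa\log k-C\le\vartheta_k\le C\log k+C$;

(ii) $\kappa\log k-C\le\sum_{j=1}^{k-1}\|\mathcal X^{j+1}-\mathcal X^j\|\le C\log k+C$;

(iii) $\kappa k^{1/3}\le\|\mathcal C^k\|\le Ck^{1/3}$.

**Proof** We use the construction of Sect. 3. We choose a small $\gamma_0\in(0,\alpha/10]$, then a small $\varepsilon_0>0$, and finally $\mathfrak M$, $\mathfrak V$ and $\gamma$. The constants in Steps 2–4 do not depend on these choices.

*Step 1: an open set of inputs.* Take $\mathcal M=\bar{\mathcal M}$ and $w=w(\varepsilon_0)$. Choose $z\in z^*+L$ whose coordinate in $\mathbb C$ has modulus $\eta$. Adjust it by $O(\varepsilon_0)$ so that $x:=\Gamma z$ matches the four observations. By Lemma 3, $x\in S_\circ$. This is an admissible state with $E=0$.

One iteration with $\mu_0=0$ gives a state satisfying

$$\varepsilon_0/2<\varepsilon_1<2\varepsilon_0,\qquad w^1\in\operatorname{int}U,\qquad E_1<\varepsilon_1^3,\qquad |u^1|>3\eta/4.\tag{4.17}$$

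The restricted subproblems in the proof of Lemma 4 are defined for every initial triple. Their solutions depend continuously on this triple, on $\mathcal M$ and on $\mu_0$. All the inequalities checked in Step 2 of that proof are strict. Hence, for all nearby inputs, the first PAM iterate is still the restricted one, and it is a state satisfying (4.17). This defines $\mathfrak V$ and $\mathfrak M$ and gives a first upper bound on $\gamma$. After shrinking $\mathfrak M$, the set $\mathfrak V$ contains triples with $\mathcal X^0\in S$ for every $\mathcal M\in\mathfrak M$.

*Step 2: summation of errors.* Whenever Lemma 4 applies at step $k$, (4.4) gives

$$\kappa\le\varepsilon_{k+1}^{-3}-\varepsilon_k^{-3}\le C.\tag{4.18}$$

Choose $\gamma$ so small that $\gamma(8\varepsilon_0^{-3}+Ck)\le\gamma_0(k+1)$ for all $k$. By induction, $\mu_k\le\gamma_0\varepsilon_k^3$, and Lemmas 4 and 5 apply, for all $1\le k<K$.

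For $0<s\le\varepsilon_1$, the indices $k<K$ with $\varepsilon_k\in(s/2,s]$ are consecutive, and there are $O(s^{-3})$ of them. Summing (4.5) over these indices gives $\sum d_k^2=O(s^3)$. The Cauchy–Schwarz inequality then gives $\sum d_k=O(1)$. Taking $s=2^{-j}\varepsilon_1$ for $j=0,1,\dots$, we obtain

$$\sum_{1\le k<K}\varepsilon_kd_k\le C\varepsilon_1,\qquad \sum_{j=1}^{k-1}d_j\le C\Big(1+\log\frac{\varepsilon_1}{\varepsilon_k}\Big).\tag{4.19}$$

*Step 3: the center is avoided.* If $\eta/2\le|u^k|\le\eta$, all the numbers $s_l$ in (4.16) vanish. By Lemma 3(iii), for small $\gamma_0$,

$$|u^{k+1}|\ge|u^k|+\kappa t_k-C(\varepsilon_kd_k+\mu_k)\ge|u^k|-C\varepsilon_kd_k.$$

Suppose that $k$ is the first index with $|u^k|<\eta/2$. Let $j<k$ be the last index with $|u^j|>3\eta/4$. Then $|u^{j+1}|\ge3\eta/4-C\varepsilon_1^{3/2}$, and the preceding inequality applies at all indices strictly between $j$ and $k$. By (4.19), $|u^k|\ge3\eta/4-C\varepsilon_1$. This is a contradiction for small $\varepsilon_0$. Thus $\eta/2\le|u^k|\le C$ throughout.

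*Step 4: rotation.* Choose the values $\arg u^k$ continuously along the segments joining successive points, with $|\arg u^1|\le\pi$. Put

$$T_k=\arg u^k-3\log|u^k|.$$

Taylor's formula gives $T_{k+1}-T_k=\Theta_{u^k}(u^{k+1}-u^k)+O(d_k^2)$. By Lemma 3(iii) and continuity, each term $s_lh^{(l)}$ in (4.16) contributes a nonnegative amount. Since $d_k^2=O(\varepsilon_kd_k)$ and $\gamma_0$ is small,

$$T_{k+1}-T_k\ge\kappa t_k-C(\varepsilon_kd_k+\mu_k)\ge\tfrac\kappa2t_k-C\varepsilon_kd_k.$$

Moreover, $t_k\ge\log(\varepsilon_k/\varepsilon_{k+1})$. Summing, and using (4.19) and Step 3, we get

$$\arg u^k\ge\kappa\log(\varepsilon_1/\varepsilon_k)-C.\tag{4.20}$$

*Step 5: conclusion.* Now regard $\varepsilon_0$ as fixed. By (4.18), $\varepsilon_k$ is comparable to $k^{-1/3}$, which proves (iii).

Put $\zeta=\widehat{(\Gamma_\infty z^*)_1}$. By (4.15), $\widehat{x_1^k}-\zeta=u^k+O(\varepsilon_k)$. Thus $R_k\ge\eta/4$, and we may take $\vartheta_k=\arg u^k+O(\varepsilon_k)$. The increments of $\vartheta_k$ are less than one for small $\varepsilon_0$. The lower bound on $R_k$ therefore gives

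$$|\vartheta_{k+1}-\vartheta_k|\le C\|\mathcal X^{k+1}-\mathcal X^k\|\le Cd_k\le Ck^{-1/2}.$$

The lower bounds in (i) and (ii) now follow from (4.20), and the upper bounds from (4.19). $\square$

**Corollary 7** (Necessity of Tikhonov regularization) *Take the data and the initial triple as in Theorem 6.*

(i) *Suppose that $\mu_k\equiv0$, or more generally that $0\le\mu_k\le\gamma/(k+1)$ for all $k$. Then $\mathcal X^k$ and $\mathcal B^k*\mathcal C^k$ are bounded, and neither converges. Every ray from $\zeta$ contains an accumulation point of $\widehat{x_1^k}$ at distance at least $\kappa$ from $\zeta$.*

(ii) *Suppose that $\mu_k\equiv\mu\in(0,\gamma]$. Then, with constants independent of $\mu$,*
$$\sum_{k=0}^\infty\|\mathcal X^{k+1}-\mathcal X^k\|\ge\kappa\log(1/\mu)-C.$$

**Proof** For (i), take $K=\infty$. The angles $\vartheta_k$ tend to infinity and their increments tend to zero, so they accumulate at every value modulo $2\pi$. The radii are bounded above and below. By (4.3), the product $\mathcal B^k*\mathcal C^k$ is bounded, and its row $\circ$ differs from that of $\mathcal X^k$ by $o(1)$.

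For (ii), apply Theorem 6(ii) with $k=K=\lfloor\gamma/\mu\rfloor$. $\square$

## 5 Concluding Remark

The convergence theorem of [11] holds for every fixed $\mu>0$. We have shown that it does not extend to $\mu=0$ for any $\alpha,\rho>0$, even for the completed image alone and for almost all inputs. Positive weights with a divergent sum, such as $\mu_k=\gamma/(k+1)$, need not suffice either.

The example concerns the exactly solved iteration analyzed in [11], rather than the implementation there with one inner sweep. Its initial guesses have a large factor $\mathcal C$, and we make no claim about spectral initialization. The rotation is slow and has small amplitude. We have not settled the corresponding question for grayscale images, for $\alpha=0$, or for the variants in [11] that regularize only one factor.
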